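# Minimal solution concepts in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miglierina, Molho, Patrone and Tijs proved that six natural axioms bound a solution map of vector optimization from above: unless it selects everything, it selects only weakly efficient points. We ask how small such a map can be.

We work in $\mathbb R^n$, ordered by a pointed closed convex cone with nonempty interior. Invariance is required under translations and under a closed group $G$ of automorphisms of the cone containing the dilations. The problems are either all nonempty closed sets bounded from above, or those among them that are dominated by a compact subset.

On both domains we determine all the minimal solution maps. We also prove that every solution map contains a minimal one if and only if there are finitely many minimal ones.

On the first domain a least solution map exists if and only if $G$ is transitive on the interior of the cone. It selects the points that maximize a strictly positive linear functional with quadratic growth. On the second domain, for the componentwise order and independent changes of unit, the minimal maps correspond to the ordered partitions of the criteria.

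**Key words:** vector optimization, axiomatization, Chernoff's axiom, proper efficiency, quadratic growth.

**MSC:** 90C29, 91B06

## 1 Introduction

The efficient frontier of a vector optimization problem is usually too large to serve as a recommendation, and many refinements of it have been proposed. The best known are the notions of proper efficiency (see [7] and [8]). An axiomatic approach allows one to ask where the process of refinement must stop.

A suitable list of axioms was given by Miglierina, Molho, Patrone and Tijs in [10], following the study of the scalar case in [13]. It consists of nonemptiness, two order conditions, Chernoff's axiom [5], and invariance under translations and dilations. Theorem 3.3 of [10] states that a map with these properties is the identity or is contained in the weakly efficient frontier. Here we look for bounds from below: which points do the axioms force us to select?

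Invariance is motivated in [10] by von Neumann–Morgenstern utility, which suggests that each criterion should also be allowed its own change of unit. We therefore treat any closed group of automorphisms of the ordering cone that contains the dilations.

The closest result we know is due to Nakada and Nakamura [12] and concerns bargaining with a fixed disagreement point. They show that a solution satisfying Chernoff's axiom, two expansion axioms, efficiency, scale invariance and continuity contains a weighted Nash solution. Their proof uses a binary relation that rationalizes the solution. We assume neither expansion nor continuity, and such a relation need not exist.

Several of our ingredients have antecedents. Total vector orders on $\mathbb R^n$ are lexicographic [9], Minkowski combinations of problems are used to characterize utilitarian rules in [11], and successive weighted sums describe the efficient points of closed convex sets in [4]. Quadratic growth is known to be generic for linear objectives (see, e.g., [2]), and our existence proof uses a quadratic perturbation in the spirit of [3]. What appears to be new is the converse: axioms that mention no metric, convexity or smoothness single out quadratic growth.

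In Section 2 we state the axioms and introduce chains of linear functionals adapted to the group. In Section 3 we construct solution maps from chains.

In Section 4 we prove that the minimal solution maps correspond bijectively to the orbits of complete admissible chains. Under the original axioms of [10] they are lexicographic rules.

In Section 5 we show that every solution map contains a minimal one exactly when the minimal ones are finite in number. We then decide when a least solution map exists on the domain of [10]. For the componentwise order and independent changes of unit it exists, and it selects the points that minimize the product of the losses from some utopia point.

## 2 Solution maps and chains: axioms and examples

Let $P\subset\mathbb R^n$ be a pointed closed convex cone with nonempty interior, and let $P^*$ be the cone of linear functionals that are nonnegative on $P$. We write $\operatorname{Max}(S)=\{x\in S:(x+P)\cap S=\{x\}\}$.

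Let $\mathcal S$ be the collection of nonempty closed sets $S$ with $S\subset a-P$ for some $a$. Let $\mathcal S_c$ consist of those $S\in\mathcal S$ with $K\subset S\subset K-P$ for some compact $K$. Throughout, $\mathcal D$ is either $\mathcal S$ or $\mathcal S_c$. A *basic set* is any member of $\mathcal S$ in the first case, and any nonempty compact set in the second.

If $S\in\mathcal S$ and $p$ ranges over a compact subset of $\operatorname{int}P^*$, there are $C,\kappa>0$ such that

$$p(y)\le C-\kappa|y|\qquad (y\in S).\tag{1}$$

Hence, for $S,T\in\mathcal S$, a bound on $|s+t|$ with $s\in S$, $t\in T$ gives a bound on $|s|$ and $|t|$. In particular $S+T\in\mathcal S$.

Fix a closed subgroup $G$ of $GL(n,\mathbb R)$ which contains the positive multiples of the identity and satisfies $gP=P$ for all $g\in G$. A *$G$-solution* assigns to each $S\in\mathcal D$ a set $\sigma(S)\subset S$, subject to the following axioms.

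**NEM** $\sigma(S)\neq\emptyset$.

**WAC** If $x\in\sigma(S)$, then $(x+P)\cap S\subset\sigma(S)$.

**OC** $\sigma(S)\subset\sigma(S-P)$.

**CCA** If $T\subset S$, then $\sigma(S)\cap T\subset\sigma(T)$.

**TI** $\sigma(S+v)=\sigma(S)+v$ for $v\in\mathbb R^n$.

**GI** $\sigma(gS)=g\sigma(S)$ for $g\in G$.

We call **MI** the restriction of GI to dilations. If $G$ is the group of dilations and $\mathcal D=\mathcal S$, these are the six axioms of [10].

Inclusions and intersections of maps are taken pointwise. A $G$-solution is *minimal* if it contains no other, and *least* if it is contained in all others. Every axiom except NEM is preserved by intersections.

Call a map $\varphi(y)=gy+v$ with $g\in G$ a *$G$-map*. By CCA, TI and GI,

$$x\in T,\quad \varphi(T)\subset S,\quad \varphi(x)\in\sigma(S)\quad\Longrightarrow\quad x\in\sigma(T).\tag{2}$$

By OC and CCA,

$$K\subset S\subset K-P\quad\Longrightarrow\quad\sigma(K)\subset\sigma(S).\tag{3}$$

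Thus, given OC and CCA, it suffices to check NEM on basic sets.

**Definition 2.1** Put $V_0=\mathbb R^n$ and $G_0=G$. A *chain* $\xi=(p_1,\dots,p_k)$, $k\ge0$, is built recursively. The term $p_j$ is a nonzero linear functional on $V_{j-1}$ which is nonnegative on $P\cap V_{j-1}$, and

$$V_j=\{v\in V_{j-1}:p_j(Zv)=0\text{ for all }Z\in\mathfrak g_{j-1}\},$$

$$G_j=\{g\in G_{j-1}:p_j\circ g=\lambda p_j\text{ for some }\lambda>0\},$$

where $\mathfrak g_i$ is the Lie algebra of $G_i$. Functionals that differ by a positive factor are identified. The chain is *complete* if $V_k=\{0\}$. If $\mathcal D=\mathcal S$, it is *admissible* when $k=0$ or $p_1\in\operatorname{int}P^*$. If $\mathcal D=\mathcal S_c$, all chains are admissible.

Each $G_j$ is closed and contains the dilations. It preserves $V_j$, because $p_j(Zgv)=\lambda p_j(g^{-1}Zgv)$. Since the identity belongs to $\mathfrak g_{j-1}$, we have $V_j\subset\ker p_j$, so $k\le n$.

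The group $G$ acts on chains by $g\xi=(p_1\circ g^{-1},\dots,p_k\circ g^{-1})$. The subspaces of $g\xi$ are the $gV_j$.

**Definition 2.2** The chain $\xi$ *supports* $S$ at $x\in S$ if $p_j\le0$ on $(S-x)\cap V_{j-1}$ for every $j$. It supports $S$ *quadratically* at $x$ if $T=S-x$ has the following property for every $j$:

**(Q$_j$)** for each $r>0$ there is $c>0$ such that $p_j(y)\le-c\operatorname{dist}(y,V_j)^2$ whenever $y\in T\cap V_{j-1}$ and $|y|\le r$.

For a chain $\xi$ and a set of chains $\mathcal A$ we put

$$\mu_\xi(S)=\{x\in S:\ g\xi\text{ supports }S\text{ quadratically at }x\text{ for some }g\in G\},$$

$$W_{\mathcal A}(S)=\{x\in S:\ \text{some member of }\mathcal A\text{ supports }S\text{ at }x\}.$$

**Remark 2.3** We also use (Q$_j$) for sets that do not contain $0$. If $T$ satisfies (Q$_i$) and $i\le j$, then so does $\bigcup(gT+v)$, where $(g,v)$ ranges over a compact subset of $G_j\times V_j$. Indeed, these maps preserve $V_{i-1}$ and $V_i$, and on $V_{i-1}$ they change $p_i$ and $\operatorname{dist}(\cdot,V_i)$ by positive factors bounded away from $0$ and $\infty$. Note also that a chain of length $k$ which supports $S$ (quadratically) at $x$ does so at every point of $S\cap(x+V_k)$.

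We compute the complete chains in three cases.

1. Let $G$ be the group of dilations. Then $V_j=\ker p_j$, and support is automatically quadratic. For a complete chain, $\mu_\xi$ selects the lexicographic maximum with respect to any linear extensions of $p_1,\dots,p_n$.

2. Let $P=\mathbb R^n_+$ and let $G$ be the group of positive diagonal matrices. Inductively, $V_{j-1}$ is a coordinate subspace on which $G_{j-1}$ induces all positive diagonal matrices. If $I_j$ is the set of coordinates to which $p_j$ gives positive weight, then $V_j$ is obtained by setting these coordinates to zero. So the orbits of complete chains correspond to the ordered partitions $(I_1,\dots,I_k)$ of $\{1,\dots,n\}$. If permutations are added to $G$, only the sizes of the blocks matter, and there are $2^{n-1}$ orbits.

3. Let $P$ be the cone of positive semidefinite $m\times m$ matrices and $G$ the group of congruences $X\mapsto AXA^\top$. Inductively, $V_{j-1}$ consists of the symmetric matrices with range in a subspace $F$, and $G_{j-1}$ induces all congruences of $F$. We have $p_j=\operatorname{tr}(D\,\cdot)$ with $0\ne D\in P\cap V_{j-1}$, and $V_j$ corresponds to $F\cap\ker D$. By Sylvester's law, the orbit of a complete chain is determined by the successive ranks. Hence there are $2^{m-1}$ orbits.

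## 3 Existence of quadratically supported points

We first express quadratic support in terms of the group.

**Lemma 3.1** *Let $\xi$ be a chain and $T\in\mathcal S$. Suppose that $T$ is compact or $p_1\in\operatorname{int}P^*$. Then $T$ satisfies* (Q$_j$) *if and only if there are $C,\delta>0$ such that*

$$p_j(e^Zy)\le C|Z|^2\qquad(y\in T\cap V_{j-1},\ Z\in\mathfrak g_{j-1},\ |Z|\le\delta).\tag{4}$$

**Proof.** Fix an inner product on $\mathfrak g_{j-1}$ and define a linear map $L:V_{j-1}\to\mathfrak g_{j-1}$ by $\langle Ly,Z\rangle=p_j(Zy)$. Its kernel is $V_j$, so $|Ly|$ is comparable with $\operatorname{dist}(y,V_j)$.

Suppose first that $A=T\cap V_{j-1}$ is bounded. Uniformly on $A$,

$$p_j(e^Zy)=p_j(y)+\langle Ly,Z\rangle+O(|Z|^2).$$

If $p_j(y)\le-c|Ly|^2$, the first two terms add up to at most $|Z|^2/(4c)$, and (4) follows. Conversely, (4) gives $p_j(y)+\langle Ly,Z\rangle\le C'|Z|^2$ for $|Z|\le\delta$. After enlarging $C'$ we may take $Z=Ly/(2C')$ for every $y\in A$. This gives $p_j(y)\le-|Ly|^2/(4C')$.

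If $A$ is unbounded, then $p_1\in\operatorname{int}P^*$ and, by (1), $j=1$. Again by (1), $p_1(e^Zy)<0$ for all small $Z$ and all $y\in A$ outside a fixed ball. So it suffices to apply the first case to bounded parts of $A$. ■

**Lemma 3.2** *Let a chain $\xi$ of length $k$ support $S\in\mathcal S$ at $x$.*

*(a) If $t\in S-x$, $u\in P$ and $t-u\in V_j$, then $t,u\in V_j$.*

*(b) The chain supports $S-P$ at $x$. The support is quadratic if it is so for $S$.*

*(c) $(x+P)\cap S\subset x+V_k$.*

**Proof.** We have $p_j(e^Zu)\ge0$ for $u\in P\cap V_{j-1}$ and $Z\in\mathfrak g_{j-1}$. Lemma 3.1, applied to compact parts of $-P$, shows that $-P$ satisfies every (Q$_j$).

We prove (a) by induction on $j$, so we may assume $t,u\in V_{j-1}$. Then $p_j(t)\le0\le p_j(u)$ and $p_j(t-u)=0$, so $p_j(u)=0$. By (Q$_j$) for $-P$ we get $u\in V_j$, and hence $t\in V_j$.

For (b), let $y=t-u\in V_{j-1}$ with $t\in S-x$ and $u\in P$. By (a), $t,u\in V_{j-1}$, so $p_j(y)\le 0$. If $|y|\le r$, then $t$ and $u$ are bounded in terms of $r$. In the quadratic case it follows that

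$$p_j(y)\le-c\big(\operatorname{dist}(t,V_j)^2+\operatorname{dist}(u,V_j)^2\big)\le-\tfrac c2\operatorname{dist}(y,V_j)^2.$$

Finally, (c) is the case $t=u$ of (a). ■

By Lemma 3.2 and Remark 2.3, $\mu_\xi$ satisfies every axiom except possibly NEM. The same holds for $W_{\mathcal A}$ if $\mathcal A$ is $G$-invariant. For arbitrary $\mathcal A$, the map $W_{\mathcal A}$ still satisfies CCA, TI and MI.

**Lemma 3.3** *Let $\ell_z$ be linear functionals on a subspace $V$, depending smoothly on $z$ in a closed Euclidean ball $D$ centred at $0$. Let $A\in\mathcal S$ with $A\subset V$. Suppose that $A$ is compact, or that $V=\mathbb R^n$ and every $\ell_z$ lies in $\operatorname{int}P^*$. Then there are $z_0\in\operatorname{int}D$, $x\in A$ and $C>0$ such that*

$$\ell_z(y-x)\le C|z-z_0|^2\qquad(z\in D,\ y\in A).$$

**Proof.** By compactness or by (1), $\ell_z(y)$ is bounded above on $D\times A$, and $f(z,y)=\ell_z(y)-R|z|^2$ attains its maximum at some $(z_0,x)$. If $R$ is large, then $z_0\in\operatorname{int}D$. We have

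$$\ell_z(y-x)=f(z,y)-f(z,x)\le f(z_0,x)-f(z,x).$$

The right side is smooth in $z$, is nonnegative, and vanishes at the interior point $z_0$. Hence it is $O(|z-z_0|^2)$. ■

**Proposition 3.4** *If $\xi$ is admissible, then $\mu_\xi$ is a $G$-solution.*

**Proof.** It remains to prove NEM for a basic set $S$. Suppose that an image $T\ni0$ of $S$ under a $G$-map satisfies (Q$_i$) for all $i<j$. For $j=1$ a translate of $S$ will do.

Apply Lemma 3.3 to $A=T\cap V_{j-1}$ and $\ell_Z=p_j\circ e^Z$, with $Z$ in a small ball of $\mathfrak g_{j-1}$ on which the exponential map is a diffeomorphism. We obtain $Z_0$ and $x\in A$. For small $Y\in\mathfrak g_{j-1}$ we can write $e^Ye^{Z_0}=e^Z$ with $|Z-Z_0|=O(|Y|)$. Hence $T'=e^{Z_0}(T-x)$ satisfies (4), and therefore (Q$_j$). It contains $0$, and by Remark 2.3 it still satisfies (Q$_i$) for $i<j$.

After $k$ steps, $\xi$ quadratically supports an image of $S$ under a $G$-map. Thus $\mu_\xi(S)\ne\emptyset$. ■

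## 4 Which solutions are minimal?

We need three lemmas. The first shows that nonemptiness cannot be divided among countably many maps.

**Lemma 4.1** *Let $\tau_1,\tau_2,\dots$ be finitely or countably many maps on $\mathcal D$ with $\tau_m(S)\subset S$, each satisfying CCA, TI and MI. If $\bigcup_m\tau_m(S)\neq\emptyset$ for every $S\in\mathcal D$, then some $\tau_m$ satisfies NEM.*

**Proof.** Otherwise choose $S_m\in\mathcal D$ with $\tau_m(S_m)=\emptyset$. By TI and MI we may assume $0\in S_m\subset a_m-P$ with $|a_m|\le2^{-m}$. If $\mathcal D=\mathcal S_c$, we may also assume $0\in K_m\subset S_m\subset K_m-P$, with $K_m$ compact of diameter at most $2^{-m}$.

Let $S$ be the closure of the set of finite sums $\sum s_i$ with $s_i\in S_i$. Define $R_m$ in the same way, omitting the index $m$. Since $a_i\in P$, these sets lie in $\sum_i a_i-P$. If $\mathcal D=\mathcal S_c$, the compact set $K=\sum_iK_i$ satisfies $K\subset S\subset K-P$. So $S\in\mathcal D$ in both cases. Moreover $S=S_m+R_m$, because the latter set is closed.

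Choose $m$ and $x\in\tau_m(S)$, and write $x=s+r$ with $s\in S_m$, $r\in R_m$. Since $S_m+r\subset S$, CCA and TI give $s\in\tau_m(S_m)$, a contradiction. ■

Let $\widehat S$ be the closed convex hull of $S-P$, and let $E(S)$ be the set of its extreme points. If $S\in\mathcal D$, then $\widehat S\in\mathcal D$.

**Lemma 4.2** *We have $E(S)\subset\operatorname{Max}(S)$. Moreover:*

*(a) If $\sigma$ is a $G$-solution, so is $\sigma\cap E$.*

*(b) An incomplete chain supporting $S$ at $x\in E(S)$ can be extended by one term so that it still supports $S$ at $x$.*

**Proof.** Let $z$ be a point of $\widehat S$ exposed by a functional $p$. The sets $\{y\in\widehat S:p(y)\ge p(z)-\varepsilon\}$ have trivial recession cone, so they are compact and shrink to $z$. Each of them meets the closed set $S-P$, so $z\in S-P$.

The exposed points of a closed convex set are dense among its extreme points [14, Theorem 18.6]. Hence $E(S)\subset S-P$. A point $s-u$ with $s\in S$ and $u\in P\setminus\{0\}$ is the midpoint of $s$ and $s-2u$. Therefore $E(S)\subset\operatorname{Max}(S)$.

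(a) It is now immediate that $E$ satisfies WAC, OC, CCA, TI and GI. So we need only prove NEM for $\sigma\cap E$.

Take $x\in\sigma(\widehat S)$, and let $F$ be the face of $\widehat S$ having $x$ in its relative interior. It is closed and contains no line, so it has an extreme point $x'$, and $x'\in E(S)$ (see [14, §18]). Write $x=tx'+(1-t)x''$ with $x''\in F$ and $0<t\le1$. The $G$-map $y\mapsto ty+(1-t)x''$ sends $\widehat S$ into itself and $x'$ to $x$. By (2), $x'\in\sigma(\widehat S)$. By CCA, $x'\in\sigma(S)$.

(b) Let $k$ be the length of the chain. The origin is an extreme point of the convex set $(\widehat S-x)\cap V_k$, and $V_k\neq\{0\}$. Hence some nonzero functional on $V_k$ is nonpositive on this set. The set contains $-P\cap V_k$, so the functional is a legitimate next term. ■

The next lemma provides sets that few chains support. Given a chain $\eta=(p_1,\dots,p_k)$, represent $p_j$ by a unit vector of $V_{j-1}$. Let $B_j$ be the closed unit ball of $V_j$, and put

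$$K_\eta=(B_0-p_1)+\dots+(B_{k-1}-p_k)+B_k .$$

**Lemma 4.3** *(a) The chain $\eta$ supports $K_\eta$ quadratically at $0$, and $K_\eta\cap V_k=B_k$.*

*(b) If a chain $(q_1,\dots,q_l)$ supports $K_\eta$ at $x\in B_k$, then $q_j=p_j$ for $j\le\min(k,l)$. If $l>k$, then $q_{k+1}$ is represented by $x$.*

*(c) There is $H\in\mathcal D$ which is not supported at any point by an inadmissible chain.*

**Proof.** (a) Write $y\in K_\eta$ as $b_1+\dots+b_k+b$ according to the definition. From $|b_j+p_j|\le1$ we get $p_j(b_j)\le-|b_j|^2/2$. If $b_1=\dots=b_{j-1}=0$, then $y-b_j\in V_j$, so

$$p_j(y)\le-\tfrac12|b_j|^2\le-\tfrac12\operatorname{dist}(y,V_j)^2.$$

If in addition $y\in V_j$, then $b_j=0$. Induction on $j$ gives both claims.

(b) The set $K_\eta-x$ contains each ball $B_{j-1}-p_j$, and it contains $B_k-x$. A ball has only one supporting direction at a boundary point and none at an interior point. The claim follows by induction on $j$.

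(c) Only the case $\mathcal D=\mathcal S$ needs proof. Fix $e\in\operatorname{int}P$ and let

$$H=\{-mu-e/m:\ m=1,2,\dots,\ u\in P,\ |u|=1\}.$$

This set is closed and lies in $-P$. A nonzero $p\in P^*\setminus\operatorname{int}P^*$ vanishes at some unit vector of $P$, and $p(e)>0$. So its supremum on $H$ is $0$ and is not attained. ■

We come to the main step. Given a set $T$ supported quadratically by $\eta$, we build one problem in which every point supported by a chain close to $\eta$ in its orbit has a copy of $T$ attached to it.

**Proposition 4.4** *Let $\sigma$ be a $G$-solution and let $\eta$ be an admissible chain of length $k$. Suppose that $\sigma\cap W_{G\eta}$ satisfies NEM. Then $\sigma(T)\cap V_k\ne\emptyset$ for every basic set $T$ that $\eta$ supports quadratically at $0$. If $\eta$ is complete, then $\mu_\eta\subset\sigma$.*

**Proof.** For $j=k,k-1,\dots,0$ we construct a basic set $M_j$ and a neighbourhood $U_j$ of the identity in $G_j$ with the following properties:

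(i) $M_j$ meets $V_j$ and satisfies (Q$_i$) for $1\le i\le j$;

(ii) if $h\in U_j$ and $h\eta$ supports $M_j$ at $x\in M_j\cap V_j$, then there is a $G$-map $\varphi$ with $\varphi(T)\subset M_j$ and $x\in\varphi(T\cap V_k)$.

We start with $M_k=T$ and $U_k=G_k$.

Suppose that $M_j$ and $U_j$ are given, with $j\geq1$. Choose a linear complement $\mathfrak m$ of $\mathfrak g_j$ in $\mathfrak g_{j-1}$. For $X\in\mathfrak m$, let $q_X$ be the unit vector of $V_{j-1}$ representing a positive multiple of $p_j\circ e^{-X}$. Since $G_j$ is the stabilizer of the ray of $p_j$, the map $X\mapsto q_X$ has injective differential at $0$. Hence, on a small closed ball $D\subset\mathfrak m$ centred at $0$,

$$|q_X-q_Y|\ge c|X-Y|$$

for some $c>0$. Also $e^{-X}e^Y=e^Z$ with $Z\in\mathfrak g_{j-1}$ and $|Z|=O(|X-Y|)$. After shrinking $D$, Lemma 3.1 gives

$$\langle q_X,e^Yy\rangle\le C|X-Y|^2\qquad(X,Y\in D,\ y\in M_j\cap V_{j-1}).$$

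Choose $R>2C/c^2$ and put

$$M_{j-1}=\bigcup_{Y\in D}\big(e^YM_j+Rq_Y\big),\qquad U_{j-1}=e^DU_j.$$

Since $D$ is compact, $M_{j-1}$ is a basic set. It satisfies (i) by Remark 2.3. By the inverse function theorem, $U_{j-1}$ is a neighbourhood of the identity in $G_{j-1}$.

Every point of $M_{j-1}\cap V_{j-1}$ has the form $z=e^Yy+Rq_Y$ with $Y\in D$ and $y\in M_j\cap V_{j-1}$. For $X\in D$,

$$\langle q_X,z\rangle\le C|X-Y|^2+R-\tfrac R2|q_X-q_Y|^2\le R.$$

The last inequality is strict if $Y\ne X$. If $Y=X$, then (Q$_j$) shows that $\langle q_X,z\rangle=R$ exactly when $y\in V_j$. Since $M_j$ meets $V_j$, the set of maximizers of $q_X$ on $M_{j-1}\cap V_{j-1}$ is

$$e^X(M_j\cap V_j)+Rq_X.\tag{5}$$

Now let $e^Xh\eta$, with $X\in D$ and $h\in U_j$, support $M_{j-1}$ at $x\in V_{j-1}$. The $j$th term of this chain is the functional $q_X$ on $V_{j-1}$. By (5), $x=e^Xy+Rq_X$ with $y\in M_j\cap V_j$. Since $e^XM_j+Rq_X\subset M_{j-1}$, the chain $h\eta$ supports $M_j$ at $y$. Composing the map given by (ii) with $z\mapsto e^Xz+Rq_X$ proves (ii) for $j-1$. This completes the construction.

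Cover $G$ by countably many translates $g_mU_0$. By Lemma 4.1, some $\sigma\cap W_{g_mU_0\eta}$ satisfies NEM. Evaluating it at $g_mM_0$ and using GI, we find $x\in\sigma(M_0)\cap W_{U_0\eta}(M_0)$. Property (ii) and (2) give $\varphi^{-1}(x)\in\sigma(T)\cap V_k$.

Finally, let $\eta$ be complete and $x\in\mu_\eta(S)$. By TI and GI we may assume that $x=0$ and that $\eta$ itself supports $S$ quadratically at $0$. If $\mathcal D=\mathcal S$, the first part gives $0\in\sigma(S)$. If $\mathcal D=\mathcal S_c$, apply the first part to a compact $K$ with $0\in K\subset S\subset K-P$, and then use (3). ■

**Theorem 4.5** *On either domain, the minimal $G$-solutions are exactly the maps $\mu_\xi$ with $\xi$ complete and admissible. Two such chains give the same map if and only if they lie in the same $G$-orbit.*

**Proof.** Let $\xi$ be complete and admissible. By Proposition 3.4, $\mu_\xi$ is a $G$-solution. A $G$-solution $\sigma\subset\mu_\xi$ is contained in $W_{G\xi}$, so it equals $\mu_\xi$ by Proposition 4.4. Hence $\mu_\xi$ is minimal.

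Clearly $\mu_\xi$ depends only on $G\xi$. If $\zeta$ is complete and $\mu_\zeta=\mu_\xi$, then some $g\zeta$ supports $K_\xi$ at $0$. By Lemma 4.3(b), $g\zeta=\xi$.

Conversely, let $\sigma$ be minimal. By Lemma 4.2(a), $\sigma\subset E$. Suppose that $\sigma\subset W_{G\eta}$ for an incomplete admissible chain $\eta$ of length $k$. This is true for the empty chain. We show that it is then true for an admissible chain of length $k+1$.

By Proposition 4.4 there is $x\in\sigma(K_\eta)\cap V_k$. By Lemmas 4.2(b) and 4.3, exactly one chain $\zeta$ of length $k+1$ supports $K_\eta$ at $x$. Let $\mathcal R$ be the set of all chains of length $k+1$ outside $G\zeta$. Lemma 4.2(b) gives

$$\sigma\subset W_{G\zeta}\cup W_{\mathcal R}.$$

By Lemma 4.1, one of $\sigma\cap W_{G\zeta}$ and $\sigma\cap W_{\mathcal R}$ satisfies NEM. That map is a $G$-solution, so it equals $\sigma$. It is not the second one, because $x\notin W_{\mathcal R}(K_\eta)$. Thus $\sigma\subset W_{G\zeta}$. Since $\sigma(H)\neq\emptyset$, the chain $\zeta$ is admissible by Lemma 4.3(c).

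After at most $n$ steps we have $\sigma\subset W_{G\xi}$ with $\xi$ complete and admissible. Proposition 4.4 gives $\mu_\xi\subset\sigma$, and minimality gives equality. ■

**Corollary 4.6** *The minimal maps on $\mathcal S$ satisfying NEM, WAC, OC, CCA, TI and MI are the lexicographic maxima with respect to bases $p_1,\dots,p_n$ of linear functionals with $p_1\in\operatorname{int}P^*$.*

All these maps send $-P$ to $\{0\}$. So for $n\ge2$ the value $\sigma(-P)$, which governs the inclusions in [10, Proposition 4.3], does not determine $\sigma$.

## 5 Does every solution contain a minimal one?

Zorn's lemma is not available here, because a decreasing family of solutions may lose NEM in the limit. We shall see that this happens whenever there are infinitely many minimal solutions. We first find a family of chains that moves across the orbits.

**Lemma 5.1** *Suppose that there are infinitely many orbits of complete admissible chains. Then there are an admissible chain $\eta$ and a smooth curve $\gamma(t)$, $|t|\le\delta$, such that each $\zeta_t=(\eta,\gamma(t))$ is an admissible chain and $\gamma'(t)$ is not identically zero on the last subspace of $\zeta_t$.*

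**Proof.** For an incomplete admissible chain $\eta$ of length $k$, let $\Gamma$ be the set of functionals $p$ on $V_k$ for which $(\eta,p)$ is an admissible chain. If $G_k$ always had finitely many orbits in $\Gamma$, induction on the length would give finitely many orbits of admissible chains. So we can fix $\eta$ for which $G_k$ has infinitely many orbits in $\Gamma$.

Let $\Lambda$ be the cone of functionals on $V_k$ that are nonnegative on $P\cap V_k$. It is closed, convex and $G_k$-invariant, and it has nonempty interior. The set $\Gamma$ is $\Lambda\setminus\{0\}$ or $\operatorname{int}\Lambda$.

The tangent space at $p$ to its orbit is $\Theta(p)=\{p\circ Z:Z\in\mathfrak g_k\}$. For $p\in\Gamma$, it is the annihilator of the last subspace of $(\eta,p)$. Put $r(p)=\dim\Theta(p)$. It suffices to find a smooth curve in $\Gamma$ along which $r$ is constant and for which $\gamma'(0)\notin\Theta(\gamma(0))$, since this condition then persists for small $t$.

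The level sets of $r$ are semialgebraic, and the set $\Omega$ where $r$ is maximal is open and dense. If this maximum is less than $\dim V_k$, a suitable short segment in $\Omega\cap\operatorname{int}\Lambda$ is the required curve.

Otherwise the orbits in $\Omega$ of the identity component of $G_k$ are open, so they are the connected components of $\Omega$. We use the following facts from [1, Chapter 2]. A semialgebraic set has finitely many components, and its components, closure and interior are semialgebraic. It is also a finite union of connected smooth submanifolds.

The cone $\Lambda$ is the closure of a union of components of $\Omega$, so $\Gamma$ is semialgebraic. Hence $\Gamma$ is a finite union of connected smooth submanifolds on each of which $r$ is constant.

Suppose that every smooth curve in each of these pieces satisfies $\gamma'(t)\in\Theta(\gamma(t))$. Since the rank is constant, $\gamma'(t)=\gamma(t)\circ Z(t)$ for a smooth curve $Z(t)$ in $\mathfrak g_k$. Solving $g'=gZ(t)$, $g(0)=I$, in $G_k$ gives $\gamma(t)=\gamma(0)\circ g(t)$. Each piece then lies in one orbit, contrary to the choice of $\eta$. ■

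**Theorem 5.2** *On either domain, every $G$-solution contains a minimal one if and only if there are finitely many minimal $G$-solutions.*

**Proof.** Suppose that the minimal solutions are $\mu_{\xi_1},\dots,\mu_{\xi_N}$, and let $\mathcal N$ be the set of inadmissible chains. Let $\sigma$ be a $G$-solution. By Lemma 4.2, every $\sigma(S)$ contains a point at which a complete chain supports $S$. By Theorem 4.5 and Lemma 4.1, one of the maps

$$\sigma\cap W_{G\xi_1},\ \dots,\ \sigma\cap W_{G\xi_N},\ \sigma\cap W_{\mathcal N}$$

satisfies NEM. Lemma 4.3(c) excludes the last. Proposition 4.4 then gives $\mu_{\xi_i}\subset\sigma$ for some $i$.

Now suppose that there are infinitely many minimal solutions. Write $V(\zeta)$ for the last subspace of a chain $\zeta$. Let $\sigma_*(S)$ be the set of $x\in S$ for which there is a chain $\zeta$ such that

$$\zeta\text{ supports }S\text{ at }x,\qquad (S-P-x)\cap V(\zeta)\text{ does not span }V(\zeta).$$

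Axioms CCA, TI and GI are clear, and OC follows from Lemma 3.2(b). For WAC, let $u\in P$ and $x+u\in S$. By Lemma 3.2(c), $u$ belongs to $(S-P-x)\cap V(\zeta)$. So $\zeta$ supports $S$ at $x+u$, and replacing $x$ by $x+u$ does not enlarge the span.

To prove NEM, let $S$ be a basic set. Take $\eta$, of length $k$, and $\gamma$ from Lemma 5.1. By Proposition 3.4 and invariance, we may assume that $\eta$ supports $S$ at $0$. Lemma 3.3, applied to $A=S\cap V_k$, gives $|t_0|<\delta$ and $x\in A$ such that

$$\gamma(t)(y-x)\le C(t-t_0)^2\qquad(|t|\le\delta)\tag{6}$$

for all $y\in A$. By Lemma 3.2(a), $(S-P)\cap V_k=A-(P\cap V_k)$. Hence (6) holds for all $y\in(S-P)\cap V_k$.

Taking $t=t_0$ shows that $\zeta=\zeta_{t_0}$ supports $S$ at $x$. If $y\in S-P$ and $y-x\in V(\zeta)$, both sides of (6) vanish at $t_0$. Hence $\gamma'(t_0)(y-x)=0$. By Lemma 5.1 this equation defines a proper subspace of $V(\zeta)$, so $x\in\sigma_*(S)$. Thus $\sigma_*$ is a $G$-solution.

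Finally, let $\xi$ be complete and admissible. By Lemma 4.3, $0\in\mu_\xi(K_\xi)$, and only initial segments of $\xi$ support $K_\xi$ at $0$. By construction, $K_\xi\cap V_j$ spans $V_j$ for each subspace $V_j$ of $\xi$. So $0\notin\sigma_*(K_\xi)$, and $\sigma_*$ contains no minimal solution. ■

In particular, for $n\ge2$ some map satisfying the six axioms of [10] contains no minimal one. Larger groups can behave quite differently. Define

$$\sigma_Q(S)=\Big\{x\in S:\ \exists\,p\in\operatorname{int}P^*,\ c>0\ \ \forall y\in S\quad p(x)-p(y)\ge c\min\big(|y-x|,|y-x|^2\big)\Big\}.$$

**Theorem 5.3** *Let $\mathcal D=\mathcal S$. The following are equivalent:*

*(a) $G$ is transitive on $\operatorname{int}P$;*

*(b) there is a least $G$-solution;*

*(c) every $G$-solution contains a minimal one.*

*When they hold, the least $G$-solution is $\sigma_Q$.*

**Proof.** Vinberg's map $x\mapsto x^*$ is a bijection from $\operatorname{int}P$ onto $\operatorname{int}P^*$ satisfying $(gx)^*=x^*\circ g^{-1}$ for every automorphism $g$ of $P$ (see [6, Section I.3]). So (a) is equivalent to transitivity on $\operatorname{int}P^*$.

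Assume (a). The orbit of any $p_1\in\operatorname{int}P^*$ is open, so its tangent space is the whole dual space and $V_1=\{0\}$. The complete admissible chains therefore have length one and form a single orbit. By (1), the corresponding map $\mu_\xi$ is $\sigma_Q$. By Theorems 4.5 and 5.2 it is the least solution. So (a) implies (b), and (b) clearly implies (c).

Assume (c). Every $p\in\operatorname{int}P^*$ begins a complete admissible chain. By Theorems 4.5 and 5.2, $G$ has finitely many orbits in $\operatorname{int}P^*$. An orbit of lower dimension has measure zero, so some orbit $O$ is open.

Thompson's metric [15],

$$d(p,q)=\inf\{t\ge0:\ e^tp-q\in P^*,\ e^tq-p\in P^*\},$$

is $G$-invariant and induces the usual topology on $\operatorname{int}P^*$. So $O$ contains a $d$-ball of one fixed radius about each of its points. It follows that $O$ is also closed in the connected set $\operatorname{int}P^*$, which proves (a). ■

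Combining this with [10, Theorem 3.3], we obtain sharp bounds on both sides. If $G$ is transitive on $\operatorname{int}P$, every $G$-solution on $\mathcal S$ other than the identity lies between $\sigma_Q$ and the weakly efficient frontier. Moreover, any intersection of $G$-solutions is then again a $G$-solution.

For the componentwise order, the least solution has a description with no metric in it.

**Corollary 5.4** *Let $P=\mathbb R^n_+$, let $G$ be the group of positive diagonal matrices, and let $\mathcal D=\mathcal S$. For $x\in S$ the following are equivalent:*

*(a) every $G$-solution selects $x$ from $S$;*

*(b) $x\in\sigma_Q(S)$;*

*(c) for some $a$ with $S\subset a-\operatorname{int}P$, the point $x$ minimizes $\prod_i(a_i-y_i)$ over $y\in S$.*

**Proof.** Theorem 5.3 gives the equivalence of (a) and (b). Let $\nu(S)$ be the set described in (c). If $S\subset b-P$ and $a=b+(1,\dots,1)$, the product is coercive on $S$, so $\nu(S)\neq\emptyset$. The other axioms are immediate. Thus $\nu$ is a $G$-solution, and (a) implies (c).

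Conversely, let $\sigma$ be a $G$-solution and put $N=\{y\in-P:\prod_i(-y_i)\ge1\}$. By NEM and WAC, $\sigma(N)$ contains a boundary point of $N$. The positive diagonal matrices of determinant one preserve $N$ and are transitive on its boundary, so $\sigma(N)$ contains the whole boundary.

If (c) holds, choose $\lambda>0$ with $\lambda^n=\prod_i(a_i-x_i)$. Then $S\subset a+\lambda N$, and $x$ is a boundary point of the latter set. By TI, MI and CCA, $x\in\sigma(S)$. ■

On the smaller domain, Theorems 4.5 and 5.2 and the examples of Section 2 give the following counts.

**Corollary 5.5** *Let $\mathcal D=\mathcal S_c$.*

1. *For $P=\mathbb R^n_+$ and the positive diagonal group, the minimal solutions correspond to the ordered partitions of $\{1,\dots,n\}$. Their number is $1,3,13,75,541,\dots$ for $n=1,2,3,4,5,\dots$.*
2. *If invariance under permutations of the criteria is added, there are $2^{n-1}$ minimal solutions.*
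3. *For positive semidefinite $m\times m$ matrices and the group of congruences, there are $2^{m-1}$ minimal solutions.*

*In each case every solution contains a minimal one.*

In the first case, the rule associated with $(I_1,\dots,I_k)$ serves the blocks of criteria in turn. At stage $j$ it requires that some positively weighted sum of the criteria in $I_j$ be maximal, with quadratic growth in those criteria, while the earlier blocks are held fixed. With two criteria, a solution must therefore always include one fixed lexicographic maximum of the two coordinates, or always include all of $\sigma_Q(S)$.
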